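# Exact minimax rates for low rank density matrices under Pauli measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $m\times m$ density matrix of rank at most $r$ is to be estimated from $n$ random Pauli observables, each measured $K$ times. Xia (2017) proved minimax lower bounds in Schatten norms for this model. He attained them for all norms and all $K$, up to logarithmic factors, when $n$ is at least of order $mr^2$, and asked whether that condition is necessary. We show that his bounds are attained up to a constant, in every Schatten norm and for every $K$, once $n\ge Cmr\log m$, and that this fails when $n\le cmr\log m$. Below the threshold a new term appears. If $r\le m^{1-\gamma}$ for a fixed $\gamma>0$, the minimax rate in Schatten $p$-norm there is $\big(m/\sqrt{nK}+m\log m/n\big)^{1-1/p}\wedge1$. In the same regimes we determine the minimax rate in Kullback–Leibler divergence for $r\ge2$, which carries a logarithmic factor absent from the known lower bound. The upper bounds follow from an operator norm oracle inequality that holds for all density matrices, for an estimator that does not know the rank.

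**Keywords:** quantum state tomography, low rank, Schatten norms, minimax rate.

## 1. Introduction

Write $\mathbb H_m$ for the space of $m\times m$ Hermitian matrices, where $m=2^b$. The states of a system of $b$ qubits form the set $\mathcal S_m=\{S\in\mathbb H_m:S\succeq0,\ \operatorname{tr}S=1\}$ of density matrices, and $\mathcal S_{m,r}$ denotes those of rank at most $r$, for $1\le r\le m$. In compressed quantum state tomography one draws $n$ Pauli observables at random and measures each on $K$ copies of an unknown $\rho\in\mathcal S_{m,r}$. Settings and repetitions have different experimental costs, so one wants the best possible accuracy as a function of both. We express it through
$$
\tau=\frac{m}{\sqrt{nK}},\qquad \eta=\frac{m\ell}{n},\qquad\text{where }\ell=\log(2m).
$$

Without noise, Gross [7] showed that $O(mr\log m)$ observables recover $\rho$ with probability close to one. The standard analysis of noisy data uses the restricted isometry property (RIP), proved by Liu [10] for $n\gtrsim mr\log^6m$; see [6] and the survey [13]. For example, Qin et al. [12] obtain Hilbert–Schmidt error $O(\tau\sqrt{r\log m})$ under this condition when $K\lesssim n/\log m$. Koltchinskii and Xia [9, 19] proved minimax lower bounds under Gaussian noise and bounded responses, and nearly matched them when the noise is not too small. Carpentier and Kim [4] obtained operator norm bounds from an RIP constant of order $r^{-1/2}$, which leads to a sample size quadratic in $r$.

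The closest work is that of Xia [17]. For the actual Binomial outcomes he proved the lower bound
$$
\tau r^{1/p}\wedge\tau^{1-1/p}\wedge1 \tag{1.1}
$$
in Schatten $p$-norm, and the lower bound $r\tau\wedge1$ in Kullback–Leibler divergence. His Dantzig estimator attains (1.1) for all $p$, up to powers of $\log m$ and $\log n$, if $K\lesssim m$ or if $n$ exceeds $mr^2$ by logarithmic factors. He left open whether the quadratic dependence on $r$ is needed. His results also do not decide whether the logarithmic losses are real, or what the rate is when $n$ is small and $K$ is large.

This paper addresses these three questions.

1. The bound (1.1) is attained up to a constant, for all $p$ and $K$, when $n\ge C_0mr\ell$. The order $mr\ell$ is necessary at every rank.
2. Below this threshold, and for $r\wedge(n/m)\le m^{1-\gamma}$, the exact rate is obtained by replacing $\tau$ with $\tau+\eta$.
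3. Above the threshold, and for $2\le r\le1/\tau$, the Kullback–Leibler rate is $r\tau\log(em/r)$.

The precise statement is Corollary 1. Section 5 lists the cases it does not cover.

## 2. Background and preliminaries

### 2.1. Notation

We write $\langle\cdot,\cdot\rangle$ for the Euclidean and Hilbert–Schmidt inner products, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_p$ for the Schatten $p$-norm. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order. The Kullback–Leibler divergence is $\mathrm{KL}(\rho\|S)=\langle\rho,\log\rho-\log S\rangle$. For this loss, estimators take values in $\mathcal S_m$.

For a subspace $L\subset\mathbb C^m$ with orthogonal projector $P_L$, put $\mathcal P_L^\perp H=P_{L^\perp}HP_{L^\perp}$ and $\mathcal P_LH=H-\mathcal P_L^\perp H$. The range $T_L$ of $\mathcal P_L$ has real dimension at most $2m\dim L$, and its elements have rank at most $2\dim L$.

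For $0<x\le1$ define
$$
r_x=r\wedge x^{-1},\qquad \Psi_p(x)=x\,r_x^{1/p},\qquad \Phi(x)=x\,r_x\log\frac{em}{r_x}.
$$
For $x>1$ these functions keep their values at $1$. Both $\Psi_p$ and $\Phi$ are nondecreasing, and they grow by a bounded factor when $x$ is doubled. The quantity (1.1) equals $\Psi_p(\tau)$.

A number $a\ge1$ is fixed throughout. Constants in upper bounds, including those hidden in $\lesssim$, may depend on $a$ but not on $m,n,K,r,p,\rho$.

### 2.2. Pauli sampling and the Binomial observation model

A Pauli matrix $W$ is a tensor product of $b$ factors from $\{I_2,\sigma_x,\sigma_y,\sigma_z\}$. It satisfies $W^2=I$, and the $m^2$ matrices $W/\sqrt m$ form an orthonormal basis of $\mathbb H_m$. All results concern the model of [17].

**Assumption 1.** The matrices $W_1,\dots,W_n$ are independent, uniformly distributed Pauli matrices. Given them, the counts
$$
K_i^+\sim\mathrm{Bin}\Big(K,\frac{1+\langle W_i,\rho\rangle}{2}\Big)
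$$
are independent. The data are the pairs $(W_i,K_i^+)$, with joint law $\mathbb P_\rho$.

For the upper bounds we put $N=\lfloor n/4\rfloor$ and rescale:
$$
A_i=\sqrt{\frac mN}\,W_i,\qquad y_i=\sqrt{\frac mN}\Big(\frac{2K_i^+}{K}-1\Big)=\langle A_i,\rho\rangle+\zeta_i .
$$
Then, for every $H\in\mathbb H_m$,
$$
A_i^2=\frac mNI,\qquad \mathbb E\langle A_i,H\rangle A_i=\frac HN,\qquad \mathbb E\langle A_i,H\rangle^2=\frac{\|H\|_2^2}{N}. \tag{2.1}
$$
A block of observations defines the map $\mathcal AH=(\langle A_i,H\rangle)_i$, with adjoint $\mathcal A^*w=\sum_iw_iA_i$.

### 2.3. Auxiliary lemmas

The first three lemmas are quoted from the literature.

**Lemma 1** (Tropp [15, 16]).

(i) Let $Z_i$ be $k\times k$ Hermitian martingale differences with $\|Z_i\|_\infty\le R$ and $\|\sum_i\mathbb E_{i-1}Z_i^2\|_\infty\le v$ almost surely. Then
$$
\mathbb P\Big\{\Big\|\sum_iZ_i\Big\|_\infty\ge x\Big\}\le2k\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).
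$$

(ii) Let $Z_i$ be independent positive semidefinite operators on a $k$-dimensional space, with norms at most $R$ and $\sum_i\mathbb EZ_i=I$. Then $\sum_iZ_i\succeq I/2$ with probability at least $1-ke^{-1/(8R)}$.

**Lemma 2** (Brailovskaya and van Handel [3, Section 2.2.2]). Let $Z=\sum_iZ_i$ be a sum of independent centered Hermitian matrices, and let $G$ be the centered Gaussian matrix with the same covariance. For every integer $k\ge1$, with an absolute constant $C$,
$$
\big(\mathbb E\|Z\|_{2k}^{2k}\big)^{1/2k}\le\big(\mathbb E\|G\|_{2k}^{2k}\big)^{1/2k}+Ck^2\Big(\sum_i\mathbb E\|Z_i\|_{2k}^{2k}\Big)^{1/2k}.
$$

**Lemma 3** (Ball, Carlen and Lieb [2]). For $1<q\le2$ and all matrices $S,H$,
$$
\tfrac12\|S+H\|_q^2+\tfrac12\|S-H\|_q^2\ge\|S\|_q^2+(q-1)\|H\|_q^2 .
$$

The next lemma is a version of the projection argument in [19]. For $Z\in\mathbb H_m$ let $\pi(Z)=(Z-\mu I)_+$, where $\mu$ is the unique number for which the trace equals one.

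**Lemma 4.** Let $\rho\in\mathcal S_m$. Then $\|\pi(Z)-\rho\|_\infty\le2\|Z-\rho\|_\infty$. If $S\in\mathcal S_m$ and $\|S-\rho\|_\infty\le u$, then
$$
\|S-\rho\|_p\le2u^{1-1/p}\Big(\sum_j\lambda_j(\rho)\wedge u\Big)^{1/p},\qquad1\le p\le\infty .
$$

*Proof.* Put $v=\|Z-\rho\|_\infty$. Weyl's inequality gives $\operatorname{tr}(Z-vI)_+\le1\le\operatorname{tr}(Z+vI)_+$, so $|\mu|\le v$. The eigenvalues $\lambda_j(Z)\wedge\mu$ of $Z-\pi(Z)$ therefore lie in $[-v,v]$, which proves the first claim.

Since $\rho-S\preceq\rho$, we have $\lambda_j(\rho-S)\le\lambda_j(\rho)\wedge u$. Also $\|S-\rho\|_1=2\operatorname{tr}(\rho-S)_+$. This proves the second claim for $p=1$, and the inequality $\|H\|_p\le\|H\|_1^{1/p}\|H\|_\infty^{1-1/p}$ gives the rest. ∎

## 3. Minimax lower bounds

In this section, $\inf$ runs over all estimators and $\sup$ over $\rho\in\mathcal S_{m,r}$. Theorem 3.1 of [17] provides constants $c,c'>0$ such that
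$$
\inf\sup\mathbb P_\rho\{\|\hat\rho-\rho\|_p\ge c\Psi_p(\tau)\}\ge c',\qquad1\le p\le\infty. \tag{3.1}
$$
This bound tends to zero as $K\to\infty$. The next theorem bounds the error that repetitions cannot remove.

**Theorem 3.1.** The following statements hold for every $K$.

(i) Let $k\le r\wedge(m/2)$ be a power of two, possibly $1$, and let $n\le\frac14mk\log_2(m/k)$. Then, for $1\le p\le\infty$,
$$
\inf\sup\mathbb P_\rho\Big\{\|\hat\rho-\rho\|_p\ge\tfrac12k^{1/p-1}\Big\}\ge\tfrac14,\qquad
\inf\sup\mathbb P_\rho\Big\{\mathrm{KL}(\rho\|\hat\rho)\ge\tfrac14\log\tfrac mk\Big\}\ge\tfrac14 .
$$

(ii) If $n\le mr\ell/32$, then
$$
\inf\sup\mathbb P_\rho\big\{\|\hat\rho-\rho\|_\infty\ge\tfrac12r^{-3}\big\}\ge\tfrac14 .
$$

Part (i) extends the stabilizer state obstruction of Gross [7] to mixed states. Our second theorem strengthens the Kullback–Leibler bound $r\tau\wedge1$ of [17] by the factor $\log(em/r_\tau)$.

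**Theorem 3.2.** There are absolute constants $c,m_0>0$ such that, for $m\ge m_0$, $r\ge2$ and all $n,K$,
$$
\inf\sup\mathbb P_\rho\{\mathrm{KL}(\rho\|\hat\rho)\ge c\,\Phi(\tau)\}\ge\tfrac12 .
$$

## 4. A three-step estimator and optimal convergence rates

### 4.1. The estimator

Let $C_0=C_0(a)$ be a sufficiently large constant, and put
$$
s=\Big\lfloor\frac{n}{C_0m\ell}\Big\rfloor .
$$
If $s=0$, set $\hat\rho=I/m$. Otherwise take three disjoint blocks of $N$, $2N$ and $N$ observations. Step $j$ below uses only block $j$, whose observations we number from $1$. If $s\ge m$, skip Steps 1 and 2 and let $\tilde\rho$ be a least squares fit over $\mathbb H_m$ to the first block.

*Step 1: a subspace.* For $\theta\in\{\tau,2\tau,4\tau,\dots\}$ let
$$
\rho_\theta=\arg\min_{S\in\mathcal S_m}\Big\{\tfrac12|y-\mathcal AS|^2-\theta^2\log\det(S+\theta I)\Big\},\qquad
\nu(\theta)=\operatorname{tr}\rho_\theta(\rho_\theta+\theta I)^{-1}.
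$$
Let $\hat\theta$ be the first grid point with $\nu(\theta)\le1200s$. It exists because $\nu(\theta)\le1/\theta$. Let $\hat L$ be spanned by the eigenvectors of $\rho_{\hat\theta}$ with eigenvalue at least $\hat\theta$. Then $\dim\hat L\le2400s$.

*Step 2: a pilot estimator.* Put $q=1+1/\ell$. For $N\le t\le2N$, let $S_t$ be the minimizer over $\mathbb H_m$, of least Hilbert–Schmidt norm, of
$$
\sum_{i\le t}\big(y_i-\langle A_i,S\rangle\big)^2+\frac1s\big\|\mathcal P_{\hat L}^\perp S\big\|_q^2 .
$$
Let $\tilde\rho$ be a member of $\{S_N,\dots,S_{2N-1}\}$ that minimizes $\sum_{t=N}^{2N-1}\|\tilde\rho-S_t\|_2$.

*Step 3: correction and projection.* Set
$$
\hat\rho=\pi\big(\tilde\rho+\mathcal A^*(y-\mathcal A\tilde\rho)\big).
$$

The programs defining $\rho_\theta$ and $S_t$ are convex, and no step uses $r$.

**Remark 1.** Step 3 is the familiar de-biasing step with sample splitting, used for Gaussian designs in [18]. With a pilot based on RIP it would already remove the factor $r^2$, at the price of several logarithms. The main work is to obtain a pilot with no loss at $n\asymp mr\ell$.

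The function $\log\det(S+\theta I)$ is minimized in [5] as a surrogate for rank. Step 1 uses the opposite sign, which forces $\hat L$ to carry nearly all the mass of $\rho$. The penalty in Step 2 comes from online learning [8]. Fitting on initial segments of the sample and analyzing them with a reverse and a forward martingale is an idea of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1], who treat noiseless prediction with bounded loss.

### 4.2. Oracle inequality and minimax rates

Let $\delta_s(\rho)=\sum_{j>s}\lambda_j(\rho)$. This is the trace norm distance from $\rho$ to the matrices of rank at most $s$.

**Theorem 4.1.** Let $m,n,K$ and $\rho\in\mathcal S_m$ be arbitrary, and put
$$
\varepsilon=\tau+\frac{\delta_s(\rho)}{s\vee1}.
$$
With probability at least $1-(2m)^{-a}$, simultaneously for all $1\le p\le\infty$,
$$
\|\hat\rho-\rho\|_p\le C\varepsilon^{1-1/p}\Big(\sum_j\lambda_j(\rho)\wedge\varepsilon\Big)^{1/p}.
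$$
In particular, $\|\hat\rho-\rho\|_\infty\lesssim\tau+\eta\,\delta_s(\rho)$.

**Theorem 4.2.** Put $x=\tau$ if $n\ge C_0mr\ell$, and $x=\tau+\eta$ otherwise. There is a mixture $\check\rho$ of $\hat\rho$ and $I/m$, with weights depending only on $m,n,K,r,a$, such that the following holds. For every $\rho\in\mathcal S_{m,r}$, with probability at least $1-(2m)^{-a}$,
$$
\|\hat\rho-\rho\|_p\le C\Psi_p(x)\quad(1\le p\le\infty),\qquad \mathrm{KL}(\rho\|\check\rho)\le C\Phi(x).
$$

We call $\psi$ the *minimax rate* for a loss if two conditions hold. Some estimator has loss at most $C\psi$ with probability at least $1-(2m)^{-a}$ for every $\rho\in\mathcal S_{m,r}$. Every estimator has loss at least $c\psi$ with probability at least $c'$ for some $\rho\in\mathcal S_{m,r}$.

**Corollary 1.** Let $m$ be sufficiently large.

(i) Suppose that $n\ge C_0mr\ell$ or $K\le n/\ell^2$. For every $1\le p\le\infty$, the minimax rate in Schatten $p$-norm is
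$$
\frac{mr^{1/p}}{\sqrt{nK}}\wedge\Big(\frac m{\sqrt{nK}}\Big)^{1-1/p}\wedge1 .
$$
For $r\ge2$, the minimax rate in Kullback–Leibler divergence is $\Phi(\tau)$.

(ii) Fix $\gamma\in(0,1)$. Suppose that $n\le\gamma mr\ell/16$ and $r\wedge(n/m)\le m^{1-\gamma}$. For every $K$ and every $1\le p\le\infty$, the minimax rate in Schatten $p$-norm is
$$
\Big(\frac m{\sqrt{nK}}+\frac{m\log(2m)}n\Big)^{1-1/p}\wedge1,
$$
and the minimax rate in Kullback–Leibler divergence is $\log m$. Here the constants and the required size of $m$ may depend on $\gamma$.

**Remark 2.** Rank one has to be excluded from the Kullback–Leibler statement in (i). Suppose that $r=1$, $n\ge C_0m\ell$ and $\tau\le1/2$. By Theorem 4.1 and the Davis–Kahan inequality, the top eigenvector $v$ of $\hat\rho$ satisfies $1-\langle\rho v,v\rangle\lesssim\tau^2$. The state $(1-\tau^2)vv^*+\tau^2I/m$ then has loss $O(\tau^2\log(m/\tau))$.

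## 5. Discussion

The results can be read according to the size of $n$.

1. If $n\ge C_0mr\ell$, the rate depends on $n$ and $K$ only through the number $nK$ of copies. For instance, trace norm accuracy $\epsilon$ is reached with $O(mr\log m)$ observables and $O(m^2r^2/\epsilon^2)$ copies. The condition $n\gtrsim mr^2$ of [17] is therefore not required by the model.
2. If $n\le mr\ell/32$, the error stays bounded away from zero as $K\to\infty$, by Theorem 3.1(ii). Thus $mr\log m$ is the exact order at which (1.1) becomes attainable for all $K$, at every rank $1\le r\le m$.
3. In the range of Corollary 1(ii), repetitions beyond $K\asymp n/\log^2m$ do not improve the rate.

We do not determine the rate when $K>n/\ell^2$, $n<C_0mr\ell$, and either $n$ is within a constant factor of the threshold or both $r$ and $n/m$ are $m^{1-o(1)}$. We also do not decide whether the Dantzig estimator itself attains the rates above. The numerical constants have not been optimized.

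## 6. Proofs

### 6.1. Proofs of the minimax lower bounds

*Proof of Theorem 3.1.* (i) Put $h=\log_2(m/k)\ge1$ and index the standard basis of $\mathbb C^{m/k}$ by $x\in\mathbb F_2^h$. Let $x$ be uniform, and let
$$
\rho_x=k^{-1}I_k\otimes e_xe_x^* .
$$
We have $\langle W,\rho_x\rangle=0$ unless $W=I_k\otimes\sigma_z^{z_1}\otimes\dots\otimes\sigma_z^{z_h}$ for some $z\in\mathbb F_2^h$. In that case $\langle W,\rho_x\rangle=(-1)^{z\cdot x}$.

The expected number of sampled matrices of this form is $n/(mk)\le h/4$. With probability at least $1/2$ there are at most $h/2$ of them. Fix such a design. The law of the counts then depends only on the coset of $x$ modulo a subspace of cardinality $M\ge2^{h/2}$, and $M\ge2$ is a power of two. Given the data and the coset, $x$ is uniform on that coset.

Distinct states $\rho_x$ are at Schatten distance at least $k^{1/p-1}$. At most one of them is closer than $\frac12k^{1/p-1}$ to $\hat\rho$, which proves the first bound.

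The projectors $k\rho_x$ are mutually orthogonal. Hence fewer than $\sqrt M$ points of the coset, and so at most $M/2$, satisfy $\langle k\rho_x,\hat\rho\rangle>M^{-1/2}$. For the other points, data processing gives
$$
\mathrm{KL}(\rho_x\|\hat\rho)\ge-\log\langle k\rho_x,\hat\rho\rangle\ge\tfrac12\log M\ge\tfrac14\log(m/k).
$$

(ii) Let $k$ be the power of two in $(r/2,r]$. If $k\le\sqrt m$, then $mr\ell/32\le\frac14mk\log_2(m/k)$ and (i) applies. Otherwise $k\ge2$ and $n\le\frac12mk\log k$. Let $V$ range over the $k^2-1$ nonidentity Pauli matrices of size $k$. With independent uniform signs $\omega_V$, put
$$
\rho_\omega=\frac1k\Big(I_k+k^{-2}\sum_V\omega_VV\Big)\otimes e_0e_0^*\in\mathcal S_{m,r}.
$$
The sign $\omega_V$ affects $\langle W,\rho_\omega\rangle$ only if $W=V\otimes W'$ with $W'$ diagonal. This event has probability $1/(mk)$. Let $U$ count the matrices $V$ for which it never occurs in the sample. Then
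$$
\mathbb EU\ge(k^2-1)e^{-2n/(mk)}\ge(k^2-1)/k\ge1 .
$$
The indicators that sum to $U$ are pairwise negatively correlated, so $\mathbb EU^2\le(\mathbb EU)^2+\mathbb EU$. It follows that $\mathbb P\{U\ge1\}\ge1/2$. On this event some sign remains uniform given the data and the other signs. Flipping it moves $\rho_\omega$ by $2k^{-3}$ in operator norm, which proves (ii). ∎

*Proof of Theorem 3.2.* We use a family of the type introduced in [9, 17], with a finer bound on the loss. Put
$$
k=1\vee\lfloor r_\tau/4\rfloor,\qquad \kappa=c_1k(\tau\wedge1),\qquad d=m-1,
$$
where $c_1\le1/4$ is chosen below. Then $r_\tau/8\le k\le r_\tau$, $k\le d/2$, $k+1\le r$ and $\kappa\le1/4$.

Let $v$ be the tensor power of a qubit state with Bloch vector $(1,1,1)/\sqrt3$, so that $|\langle Wv,v\rangle|\le1/\sqrt3$ for all Pauli matrices $W\ne I$. Let $Q$ be a uniformly random rank $k$ projector in $v^\perp$, and set
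$$
\rho_Q=(1-\kappa)vv^*+\kappa Q/k,\qquad \rho_0=\mathbb E\rho_Q .
$$
For $W\neq I$ we have $|\langle W,\rho_0\rangle|\le0.7$. The divergence between random signs with means $\mu$ and $\mu_0$ is at most $(\mu-\mu_0)^2/(1-\mu_0^2)$. Therefore
$$
\mathrm{KL}(\mathbb P_{\rho_Q}\|\mathbb P_{\rho_0})\le\frac{2nK}m\|\rho_Q-\rho_0\|_2^2\le\frac{2nK\kappa^2}{mk}\le2c_1^2mk. \tag{6.1}
$$

Fix $S\in\mathcal S_m$ and let $\Sigma$ be its compression to $v^\perp$, normalized to trace one. (If the compression vanishes, the loss is infinite.) Data processing under the pinching to $v$ and $v^\perp$ gives
$$
\mathrm{KL}(\rho_Q\|S)\ge\kappa\,\mathrm{KL}(Q/k\|\Sigma).
$$

Let $E$ project onto the top $\lfloor d/2\rfloor$ eigenvectors of $\Sigma$. As a function of a Haar unitary generating $Q$, the quantity $\langle E,Q\rangle$ has mean at most $k/2$ and is $2\sqrt k$-Lipschitz in Hilbert–Schmidt distance. A $\Lambda$-Lipschitz function on $U(d)$ exceeds its mean by $u$ with probability at most $e^{-cdu^2/\Lambda^2}$ [11]. So $\langle E,Q\rangle\le3k/4$ outside an event of probability $e^{-c_2mk}$.

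For such $Q$ we have two bounds. First, work in an eigenbasis of $\Sigma$ and use $\lambda_j(\Sigma)\le1/j$, $0\le Q_{jj}\le1$ and $\sum_{j\le k}\log(j/k)\ge-k$. This gives
$$
\mathrm{KL}(Q/k\|\Sigma)\ge\frac1k\sum_jQ_{jj}\log\frac jk\ge\frac14\log\frac d{2k}-1 .
$$
Second, $\frac12\|Q/k-\Sigma\|_1$ is at least $1-\langle Q,\Sigma\rangle$ and at least $\langle E,\Sigma\rangle-3/4$. Since $\langle E,\Sigma\rangle\ge\langle Q,\Sigma\rangle$, we get $\|Q/k-\Sigma\|_1\ge1/4$. Pinsker's inequality then gives $\mathrm{KL}(Q/k\|\Sigma)\ge1/32$. Together these bounds imply
$$
\mathrm{KL}(\rho_Q\|S)\ge c_3\kappa\log(em/k)\ge c\,\Phi(\tau).
$$

Consider the event $\{\mathrm{KL}(\rho_Q\|\hat\rho)<c\,\Phi(\tau)\}$. If the data are drawn from $\mathbb P_{\rho_0}$ independently of $Q$, its probability is at most $e^{-c_2mk}$. By (6.1) and data processing, its probability under the true joint law is at most
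$$
\frac{2c_1^2mk+\log2}{c_2mk}.
$$
This is at most $1/2$ when $c_1$ is small and $m$ is large. ∎

### 6.2. Proof of Theorem 4.1

The proof uses two lemmas, which are proved in Sections 6.4 and 6.5. In both, $\beta\ge1$ is arbitrary and $L$ is a fixed subspace with $\dim L\le d$, where $d\ge1$.

**Lemma 5.** Let $d\le2400m$ and $N\ge C_\beta md\ell$, and let $\mathcal A$ be formed from $N$ observations. Fix $Z\in T_L$ with $\|Z\|_2\le\sqrt d$. With probability at least $1-(2m)^{-\beta}$,
$$
|\langle Z,H\rangle|\le12\sqrt d\,|\mathcal AH|+\tfrac12\|\mathcal P_L^\perp H\|_1\qquad\text{for all }H\in\mathbb H_m .
$$

**Lemma 6.** Let $N\ge m$, and let $\mathcal A,\zeta$ be formed from $t\le2N$ observations. With probability at least $1-(2m)^{-\beta}$,
$$
\max_i\zeta_i^2\le C_\beta(\ell+\log t)\frac{\tau^2}m,\qquad \|\mathcal A^*\zeta\|_\infty\le C_\beta\tau,
$$
and
$$
|\langle\zeta,\mathcal AH\rangle|\le C_\beta\tau\big(\sqrt d\,|\mathcal AH|+\|\mathcal P_L^\perp H\|_1\big)\qquad\text{for all }H\in\mathbb H_m .
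$$

By Lemma 4 it suffices to prove $\|\hat\rho-\rho\|_\infty\lesssim\varepsilon$. This is trivial if $s=0$, since then $\varepsilon\ge1$. Assume $s\ge1$, so that $N\ge n/8\ge C_0ms\ell/8$.

Below, "with high probability" means with probability at least $1-(2m)^{-a-2}$. Fewer than sixteen such events are used, so the total failure probability is at most $(2m)^{-a}$. The lower bounds required of $C_0$ depend only on $a$. Other constants may depend on $C_0$.

The first two steps show that the pilot satisfies
$$
\|\tilde\rho-\rho\|_2\lesssim\sqrt s\,\varepsilon,\qquad \|\tilde\rho-\rho\|_1\lesssim s\varepsilon. \tag{6.2}
$$
If $s\ge m$, Lemma 1(ii) with $R=m^2/N$ gives $\mathcal A^*\mathcal A\succeq I/2$ with high probability. Then $\|\tilde\rho-\rho\|_2\le2\|\mathcal A^*\zeta\|_2\lesssim\sqrt m\,\tau$ by Lemma 6, and (6.2) follows. In Steps 1 and 2 we may therefore assume $s<m$, which implies $N\le C_0m^2\ell$.

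**Step 1: the subspace carries most of the mass.** We prove that
$$
\|\mathcal P_{\hat L}^\perp\rho\|_1\lesssim s\varepsilon. \tag{6.3}
$$
Let $L$ be spanned by the top $s$ eigenvectors of $\rho$, and put $\delta=\delta_s(\rho)\le s\varepsilon$. We work on the events of Lemmas 5 and 6 with $d=s$ and $Z=P_L$.

For a grid point $\theta$ write
$$
H=\rho_\theta-\rho,\quad z=|\mathcal AH|,\quad \mu=\langle P_{L^\perp},\rho_\theta\rangle,\quad R_\theta=(\rho_\theta+\theta I)^{-1}.
$$
Both matrices have trace one, so $-\langle P_L,H\rangle=\mu-\delta$. Both are positive, so $\|\mathcal P_L^\perp H\|_1\le\mu+\delta$. Lemma 5 therefore gives
$$
\mu\le3\delta+24\sqrt s\,z. \tag{6.4}
$$
By Lemma 6 and (6.4), there is a constant $C_1\ge1$ with
$$
\langle\zeta,\mathcal AH\rangle\le C\tau(25\sqrt s\,z+4\delta)\le\tfrac12z^2+C_1s\tau\varepsilon .
$$
The first order condition at $\rho_\theta$ in the direction $\rho-\rho_\theta$ reads
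$$
z^2+\theta^2\langle R_\theta,\rho\rangle\le\theta^2\nu(\theta)+\langle\zeta,\mathcal AH\rangle .
$$
Hence, at every grid point,
$$
\tfrac12z^2+\theta^2\langle R_\theta,\rho\rangle\le\theta^2\nu(\theta)+C_1s\tau\varepsilon. \tag{6.5}
$$

Suppose now that $\theta\ge\sqrt{C_1}\,\varepsilon$, and write $\nu=\nu(\theta)$. Then (6.5) gives $z^2\le2\theta^2(\nu+s)$. The matrix $\rho_\theta R_\theta$ is bounded above by $I$ and by $\rho_\theta/\theta$. Splitting its trace over $L$ and $L^\perp$ and using (6.4), we get
$$
\nu\le s+\frac\mu\theta\le4s+24\sqrt{2s(\nu+s)}\le4s+\frac{\nu+s}2+576s .
$$
Thus $\nu\le1161s$, and it follows that $\tau\le\hat\theta\le2\sqrt{C_1}\,\varepsilon$.

By the definition of $\hat L$ we have $P_{\hat L^\perp}\preceq2\hat\theta R_{\hat\theta}$. Applying (6.5) at $\hat\theta$ gives
$$
\langle P_{\hat L^\perp},\rho\rangle\le2400s\hat\theta+2C_1s\tau\varepsilon/\hat\theta\lesssim s\varepsilon,
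$$
which is (6.3).

**Step 2: the pilot.** Condition on a first block for which (6.3) holds. Write
$$
H^\perp=\mathcal P_{\hat L}^\perp H,\qquad d=2400s,\qquad B=s\varepsilon^2,\qquad \Delta_t=S_t-\rho .
$$
Let $\mathcal A_t$ and $\zeta^{(t)}$ refer to the first $t$ observations of the second block. The choice of $q$ gives $\|H\|_q\le\|H\|_1\le e\|H\|_q$. Up to an additive constant, the function minimized by $S_t$ is
$$
F_t(S)=|\mathcal A_t(S-\rho)|^2-2\langle\zeta^{(t)},\mathcal A_t(S-\rho)\rangle+s^{-1}\|S^\perp\|_q^2 .
$$

*(a) Error on the sample.* Since $N\le C_0m^2\ell$, Lemma 6 holds with high probability for all $N\le t\le2N$ at once. Together with (6.3), it gives
$$
F_t(S)\ge\tfrac12|\mathcal A_t(S-\rho)|^2+\tfrac1{2s}\|S^\perp\|_q^2-CB\qquad\text{for all }S .
$$
Also $F_t(S_t)\le F_t(\rho)\lesssim B$. Combining these bounds and using Lemma 6 again, we obtain, for all such $t$,
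$$
|F_t(S_t)|\le C_2B,\qquad \|\Delta_t^\perp\|_1\le C_2s\varepsilon, \tag{6.6}
$$
$$
|\mathcal A_t\Delta_t|^2\le C_2B,\qquad \langle\zeta^{(t)},\mathcal A_t\Delta_t\rangle\le C_2B,\qquad \max_{i\le t}\zeta_i^2\le C_2B\ell/m. \tag{6.7}
$$

*(b) Stability.* Put $V_t(H)=|\mathcal A_tH|^2+(s\ell)^{-1}\|H^\perp\|_q^2$. Compare $F_t(S_t)$ with the value of $F_t$ at the midpoint of $S$ and $S_t$. By Lemma 3,
$$
F_t(S)-F_t(S_t)\ge\tfrac12V_t(S-S_t). \tag{6.8}
$$

For each Pauli matrix $W$ we have $\|\mathcal P_{\hat L}W\|_2\le\sqrt{2d}$, because $\langle W,H\rangle\le\sqrt{2d}\,\|H\|_2$ on $T_{\hat L}$. Apply Lemma 5 to the $m^2$ matrices $\mathcal P_{\hat L}W/\sqrt2$, with $\beta=a+4$. With high probability, for all $W$ and $H$,
$$
|\langle W,H\rangle|\le17\sqrt d\,|\mathcal A_NH|+2\|H^\perp\|_1 .
$$
Consequently, with an absolute constant $C$ and for $C_0$ large,
$$
\langle A_t,H\rangle^2\le\frac{Cms\ell}NV_N(H)\le\tfrac12V_{t-1}(H),\qquad N<t\le2N. \tag{6.9}
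$$

Put $u_t=\langle A_t,\Delta_t\rangle$ and $v_t=\langle A_t,\Delta_{t-1}\rangle$. By (6.8) and (6.9),
$$
F_t(S_t)-F_{t-1}(S_{t-1})\ge(u_t-v_t)^2+u_t^2-2\zeta_tu_t\ge\tfrac12v_t^2-2\zeta_tu_t .
$$
Summing over $N<t\le2N$ and using (6.6), we find
$$
\sum_tv_t^2\le4C_2B+4\sum_t\zeta_tu_t. \tag{6.10}
$$

*(c) The noise term.* Let $\mathcal G_t$ be generated by the multiset of the first $t$ observations and by the later observations in their order. These $\sigma$-fields decrease with $t$. The matrix $S_t$ is $\mathcal G_t$-measurable, and so is the event $\Omega_t$ on which (6.7) holds at index $t$.

Put $\xi_t=\zeta_tu_t\mathbf 1_{\Omega_t}$, which is $\mathcal G_{t-1}$-measurable, and put $\omega=C_2B\sqrt{\ell/m}$. Given $\mathcal G_t$, observation $t$ is a uniform draw from the multiset. On $\Omega_t$ we have $\sum_{i\le t}\zeta_i^2\langle A_i,\Delta_t\rangle^2\le\omega^2$. Hence
$$
|\xi_t|\le\omega,\qquad \mathbb E(\xi_t\mid\mathcal G_t)\le\frac{C_2B}N,\qquad \mathbb E(\xi_t^2\mid\mathcal G_t)\le\frac{\omega^2}N .
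$$
Use $e^x\le1+x+x^2$ for $|x|\le1$, and condition successively on $\mathcal G_{N+1},\dots,\mathcal G_{2N}$. This gives
$$
\mathbb E\exp\Big(\sum_t\xi_t/\omega\Big)\le\exp(C_2B/\omega+1).
$$
With high probability, therefore,
$$
\sum_t\xi_t\le C_2B+\omega\big(1+(a+2)\ell\big)\lesssim B,
$$
because $\ell^{3/2}\lesssim\sqrt m$. All the events $\Omega_t$ occur on the event of part (a), so (6.10) becomes
$$
\sum_{N<t\le2N}v_t^2\le C_3B. \tag{6.11}
$$

*(d) Hilbert–Schmidt error.* Put $M=8C_3\vee C_2^2$. Call $t\in(N,2N]$ *bad* if
$$
\|\Delta_{t-1}\|_2^2>MB\quad\text{and}\quad\|\Delta_{t-1}^\perp\|_1\le\sqrt s\,\|\Delta_{t-1}\|_2 .
$$
Whether $t$ is bad is determined by the first $t-1$ observations. Let $\chi_t=v_t^2/\|\Delta_{t-1}\|_2^2$ for bad $t$, and $\chi_t=0$ otherwise.

For bad $t$ we have $\|\Delta_{t-1}\|_1\le(\sqrt{2d}+\sqrt s)\|\Delta_{t-1}\|_2$. So $0\le\chi_t\le Cms/N$ with $C$ absolute, and the conditional mean of $\chi_t$ is $1/N$ by (2.1). For $C_0$ large, the scalar case of Lemma 1(i) gives, with high probability,
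$$
\frac{\#\{\text{bad }t\}}N\le\sum_t\chi_t+\frac18 .
$$
By (6.11), the right side is at most $C_3/M+1/8\le1/4$. Under (6.6), the first condition for being bad implies the second. Thus at least $3N/4$ of the matrices $S_N,\dots,S_{2N-1}$ lie within Hilbert–Schmidt distance $R=\sqrt{MB}$ of $\rho$.

Let $S'$ be one of them, and put $z=\|\tilde\rho-S'\|_2$. The difference $\|\tilde\rho-S_t\|_2-\|S'-S_t\|_2$ is at least $z-4R$ for these indices, and at least $-z$ for the others. The sum of the differences is nonpositive by the choice of $\tilde\rho$. Hence $z\le8R$, and $\|\tilde\rho-\rho\|_2\le9R$. By (6.6),
$$
\|\tilde\rho-\rho\|_1\le9\sqrt{2d}\,R+C_2s\varepsilon\lesssim s\varepsilon .
$$
This proves (6.2).

**Step 3: the operator norm.** Condition on the first two blocks, assume (6.2), and put $H=\tilde\rho-\rho$. Then
$$
\tilde\rho+\mathcal A^*(y-\mathcal A\tilde\rho)-\rho=\mathcal A^*\zeta-\sum_{i\le N}\big(\langle A_i,H\rangle A_i-H/N\big).
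$$
By (2.1), the summands are centered, their operator norms are at most $2m\|H\|_1/N$, and their total variance is at most $m\|H\|_2^2/N$. Lemmas 1(i) and 6 bound the operator norm of the right side, with high probability, by
$$
C\Big(\tau+\sqrt{\frac{m\ell}N}\,\|H\|_2+\frac{m\ell}N\|H\|_1\Big)\lesssim\varepsilon .
$$
Lemma 4 now gives the main bound. The last assertion of the theorem follows from $1/(s\vee1)\le2C_0\eta$. ∎

### 6.3. Proofs of Theorem 4.2 and Corollary 1

*Proof of Theorem 4.2.* If $n\ge C_0mr\ell$, then $s\ge r$ and $\delta_s(\rho)=0$. In either case, Theorem 4.1 gives $\|\hat\rho-\rho\|_\infty\le u$ with $u=Cx\wedge1$. Put $k=r_u$. Since $\sum_j\lambda_j(\rho)\wedge u\le ku$, Lemma 4 yields $\|\hat\rho-\rho\|_p\le2\Psi_p(u)\lesssim\Psi_p(x)$.

Define
$$
\check\rho=\frac{\hat\rho+kuI/m}{1+ku},\qquad f(\lambda)=\log\frac{\lambda+u}{\lambda+ku/m}.
$$
We have $\rho\preceq\hat\rho+uI$, and the logarithm is operator monotone. Therefore
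$$
\mathrm{KL}(\rho\|\check\rho)\le ku+\langle\rho-\hat\rho,f(\hat\rho)\rangle+\langle\hat\rho,f(\hat\rho)\rangle .
$$
For $\lambda\ge0$ we have $0\le f(\lambda)\le\log(m/k)$ and $\lambda f(\lambda)\le u$. In particular, $\lambda f(\lambda)\le(\lambda\wedge u)\log(em/k)$. Moreover $\|\hat\rho-\rho\|_1\le2ku$, so Lidskii's inequality gives $\sum_j\lambda_j(\hat\rho)\wedge u\le3ku$. Altogether,
$$
\mathrm{KL}(\rho\|\check\rho)\le6ku\log(em/k)=6\Phi(u)\lesssim\Phi(x).\qquad\blacksquare
$$

*Proof of Corollary 1.* The condition $K\le n/\ell^2$ is equivalent to $\eta\le\tau$. Part (i) thus follows from Theorem 4.2, the bound (3.1) and Theorem 3.2.

In part (ii), the upper bounds follow from Theorem 4.2 and $\Phi\le\log(em)$. For the lower bounds, let $k$ be the smallest member of $\{1,2,4,\dots\}$ with $k\ge8/(\gamma\eta)$. If $\ell\ge16/\gamma$, then
$$
k\le1\vee\frac{16n}{\gamma m\ell}\le1\vee\Big(r\wedge\frac nm\Big)\le m^{1-\gamma}.
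$$
It follows that $k\le r\wedge(m/2)$ and $\frac14mk\log_2(m/k)\ge\frac\gamma8mk\ell\ge n$. Theorem 3.1(i) gives the lower bounds $c_\gamma(\eta\wedge1)^{1-1/p}$ and $\frac\gamma4\log m$. This settles the divergence, and also the Schatten norms when $\tau\le\eta$. If $\tau>\eta$, then $r\tau>1$, so $\Psi_p(\tau)=\tau^{1-1/p}\wedge1$ and (3.1) applies. ∎

### 6.4. Proof of Lemma 5

We construct a dual certificate, as in the golfing scheme of Gross [7]. In place of batches we use one observation at a time, as in the randomized Kaczmarz method [14], and we cap the step size. The cap gives polynomially small failure probability with $O(md\ell)$ observations, which the union bound in Step 2(b) requires.

The case $L=\{0\}$ is trivial. Otherwise put $D=N/(md)$. Since elements of $T_L$ have rank at most $2d$, we have $\|\mathcal P_LA_i\|_2^2\le2/D$.

Start from $Z_0=Z$. Write $Z_{i-1}=z_{i-1}U_{i-1}$, where $z_{i-1}=\|Z_{i-1}\|_2$ and $U_{i-1}$ is a unit vector of $T_L$ (a fixed one if $z_{i-1}=0$). Define
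$$
\alpha_i=\langle A_i,U_{i-1}\rangle,\qquad h_i=\frac{Dz_{i-1}}2\wedge8\sqrt d,\qquad w_i=h_i\alpha_i,\qquad Z_i=Z_{i-1}-w_i\mathcal P_LA_i .
$$
Then $\mathcal P_L\mathcal A^*w=Z-Z_N$. Expanding the square gives $z_i^2\le z_{i-1}^2-h_i\alpha_i^2z_{i-1}$, and hence
$$
z_i\le z_{i-1}-\tfrac12h_i\alpha_i^2. \tag{6.12}
$$

Outside an event of probability $Cm^2e^{-cD}$, the following three statements hold.

- $\frac12\le\sum_i\alpha_i^2\le\frac32$. Indeed, $0\le\alpha_i^2\le2/D$ and $\mathbb E_{i-1}\alpha_i^2=1/N$, so Lemma 1(i) applies with $R=v=2/D$.
- $\|\mathcal P_L^\perp\mathcal A^*w\|_\infty\le\frac14$. Indeed, $w_i\mathcal P_L^\perp A_i$ has conditional mean $h_i\mathcal P_L^\perp U_{i-1}/N=0$, so Lemma 1(i) applies with $R=8\sqrt2/D$ and $v=64/D$.
- $\mathcal P_L\mathcal A^*\mathcal A\succeq I/2$ on $T_L$, by Lemma 1(ii) with $R=2/D$.

Assume all three. By (6.12) and $z_0\le\sqrt d$, the steps with $h_i=8\sqrt d$ contribute at most $1/4$ to $\sum_i\alpha_i^2$. The other steps thus contribute at least $1/4$, and each of them satisfies $z_i\le z_{i-1}e^{-D\alpha_i^2/4}$. Therefore
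$$
z_N\le\sqrt d\,e^{-D/16},\qquad |w|^2\le96d .
$$

To remove the residual, solve $\mathcal P_L\mathcal A^*\mathcal AY=Z_N$ for $Y\in T_L$, and put $w'=\mathcal AY$. Then $|w'|^2=\langle Y,Z_N\rangle\le2z_N^2$. For $C_\beta$ large,
$$
\|\mathcal A^*w'\|_\infty\le\sqrt m\,|w'|\le\sqrt{2md}\,e^{-D/16}\le\tfrac14 .
$$
The vector $\bar w=w+w'$ therefore satisfies
$$
|\bar w|\le12\sqrt d,\qquad \mathcal P_L\mathcal A^*\bar w=Z,\qquad \|\mathcal P_L^\perp\mathcal A^*\bar w\|_\infty\le\tfrac12 .
$$
The lemma follows from the identity $\langle Z,H\rangle=\langle\bar w,\mathcal AH\rangle-\langle\mathcal P_L^\perp\mathcal A^*\bar w,\mathcal P_L^\perp H\rangle$. ∎

### 6.5. Proof of Lemma 6

Put $\sigma^2=m/(NK)\le8\tau^2/m$. Given the design, $\zeta_i=\sigma K^{-1/2}\sum_{j\le K}\omega_{ij}$, where the $\omega_{ij}$ are independent, centered and take values in $[-2,2]$. Hoeffding's inequality and a union bound give the first assertion.

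The expectation of a convex function does not decrease when $\omega_{ij}$ is replaced by twice a uniform sign. By Jensen's inequality, it does not decrease when this is replaced in turn by $\sqrt{2\pi}$ times a standard normal variable. Let $g$ be a standard Gaussian vector in $\mathbb R^t$, and let $P$ be an orthogonal projection of $\mathbb R^t$ that depends only on the design. For convex $\phi$, conditionally on the design,
$$
\mathbb E\phi(P\zeta)\le\mathbb E\phi(\sqrt{2\pi}\,\sigma Pg)\le\mathbb E\phi(\sqrt{2\pi}\,\sigma g). \tag{6.13}
$$
The second inequality holds because $Pg=\mathbb E(g\mid Pg)$.

Take $k=\lceil(\beta+1)\ell\rceil\ge2$, so that $m^{1/2k}\le e$. Unconditionally, $\mathcal A^*g=\sum_ig_iA_i$ is a sum of independent centered matrices. By (2.1), its covariance is that of $\sqrt{t/N}\,G$, where $G$ is a standard Gaussian element of $\mathbb H_m$. The usual bound $(\mathbb E\|G\|_\infty^{2k})^{1/2k}\le C(\sqrt m+\sqrt k)$ and Lemma 2 give
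$$
\big(\mathbb E\|\mathcal A^*g\|_\infty^{2k}\big)^{1/2k}\le C\Big(\sqrt m+\sqrt k+k^{5/2}t^{1/4}\sqrt{m/N}\Big)\le C_\beta\sqrt m .
$$
Here we used $t\le2N$, $N\ge m$ and $\ell^{5/2}\lesssim m^{1/4}$. By (6.13) and Markov's inequality,
$$
\|\mathcal A^*P\zeta\|_\infty\le C_\beta\tau \tag{6.14}
$$
outside an event of probability $e^{-2k}$. Taking $P=I$ proves the second assertion.

Finally, let $\Pi$ project $\mathbb R^t$ onto $\mathcal AT_L$. Its rank is at most $2md$. The first inequality in (6.13) and Markov's inequality give
$$
|\Pi\zeta|\le C\sigma(\sqrt{md}+\sqrt k)\le C_\beta\sqrt d\,\tau
$$
outside an event of probability $e^{-2k}$. Since $(I-\Pi)\mathcal A\mathcal P_L=0$, we have
$$
\langle\zeta,\mathcal AH\rangle=\langle\Pi\zeta,\mathcal AH\rangle+\langle\mathcal A^*(I-\Pi)\zeta,\mathcal P_L^\perp H\rangle .
$$
The third assertion follows from (6.14) with $P=I-\Pi$. ∎
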